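# A Path-Length Proof of Q-Quadratic Convergence of Newton's Method from Data at One Point

Claude

*Autonomous unpublished manuscript*

**Abstract:** Da Cruz Neto and Ferreira showed that Newton's method for an analytic map between Banach spaces converges $Q$-quadratically under Smale's hypothesis. We give a short self-contained proof, with the same constant, for $\alpha<3-2\sqrt2$ and a map defined on the closed ball of radius $\tau(\alpha)/\gamma$ about the starting point. The proof bounds the residual by a function of the distance the iterates have travelled, and needs no auxiliary scalar Newton sequence. For $\alpha\le(13-3\sqrt{17})/4$ we also obtain an error estimate.

**Key Words:** Newton's method, Smale's hypothesis, $Q$-quadratic convergence, path length

## 1. Introduction

To certify a starting point $x_0$ for Newton's method, one must show that the iterates exist and tend to a zero of $f$. Smale [7] did this with a single number $\alpha$, computed from $f$ and its derivatives at $x_0$. Da Cruz Neto and Ferreira [1, Theorem 3] proved that the convergence is $Q$-quadratic when $\alpha\le\alpha_0=(13-3\sqrt{17})/4$ and $f$ is analytic on a ball of prescribed radius. Their proof takes the existence, location and convergence of the iterates from two theorems in Shub and Smale [6]. We prove the whole statement directly, from one lemma on power series and one induction.

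The earlier proofs known to us run Newton's method twice, on $f$ and on a scalar majorant $h$, and then compare the two sequences. This method goes back to Kantorovich. Wang and Han [8] applied it to Smale's hypothesis and reached the bound $3-2\sqrt2$; see Lecerf and Saadé [5] for a survey. The simplest version we know that yields the $Q$-quadratic rate is due to Ferreira and Svaiter [2, 3]; see also [4]. Their majorant theorem implies our Theorem 1, so only the proof is new here.

The function $h$ and the estimates of Lemma 1 are classical [6, 7, 8], and we take from [3] the idea of propagating an inequality $\|f(x)\|\le h(t)$. Our change is to let $t$ be the length of the path $x_0,x_1,\dots,x_n$ itself. Together with a direct use of the Taylor series, this removes three parts of the majorant proof:

1. the construction of the scalar Newton sequence, with the proofs that it is well defined, monotone and quadratically convergent;
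2. the comparison lemma that transfers its rate to $\{x_n\}$;
3. the passage from Smale's hypothesis to a Lipschitz or majorant condition on $Df$, and the integration of that condition.

We do not reprove Smale's explicit $R$-quadratic bound on the steps. It is quoted in [1] but is not part of the theorem in question, and we do not use it.

## 2. Auxiliary Results

Throughout, $E$ and $F$ are real or complex Banach spaces, and $D_r(x_0)\subset E$ is the closed ball of radius $r$ about $x_0$. The map $f$ takes values in $F$ and is analytic on a neighbourhood of this ball, with $Df(x_0)$ invertible. The Newton iterates are given by

$$x_{n+1}=x_n-Df(x_n)^{-1}f(x_n). \tag{1}$$

They are *well defined* if each $x_n$ lies in $D_r(x_0)$ and each $Df(x_n)$ is invertible. With the operator norm on multilinear maps, Smale's quantities are

$$\beta=\|Df(x_0)^{-1}f(x_0)\|,\qquad \gamma=\sup_{k\ge2}\left\|\frac{Df(x_0)^{-1}D^kf(x_0)}{k!}\right\|^{\frac1{k-1}},\qquad \alpha=\beta\gamma .$$

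We assume $\gamma<\infty$, $\alpha<3-2\sqrt2$ and $r\ge\tau/\gamma$, where

$$\tau=\tau(\alpha)=\frac{1+\alpha-\sqrt{(1+\alpha)^2-8\alpha}}4 .$$

If $\gamma=0$, then $\tau/\gamma$ is read as $\beta$, the map is affine on the ball, and $x_1$ is a zero. So let $\gamma>0$.

Put $\psi(t)=2t^2-4t+1$. Since $0\le\tau\le(1+\alpha)/4<1-\sqrt2/2$, the function $\psi$ is positive and decreasing on $[0,\tau]$.

**Normalization.** Replace $f$ by $x\mapsto\gamma Df(x_0)^{-1}f(x_0+x/\gamma)$. This preserves $\alpha$ and replaces each iterate $x_n$ by $\gamma(x_n-x_0)$. In the proofs we may therefore suppose that $x_0=0$, $\gamma=1$ and

$$f(x)=f(0)+x+\sum_{k\ge2}A_kx^k,\qquad \|f(0)\|=\alpha,\qquad\|A_k\|\le1, \tag{2}$$

with $A_k$ symmetric and $k$-linear. The series converges for $\|x\|<1$, so by the identity theorem it represents $f$ on a neighbourhood of $D_\tau(0)$.

**The majorant.** For $0\le t<1$ let

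$$h(t)=\alpha-t+\sum_{k\ge2}t^k=\alpha-1-2t+\frac1{1-t}.$$

This function is convex, and $h(\tau)=0$ because $(1-t)h(t)=2t^2-(1+\alpha)t+\alpha$. On $[0,\tau]$ we have $h'(t)=-\psi(t)/(1-t)^2<0$.

**Lemma 1.** *Let $f$ be as in (2), and let $\|x\|\le t\le\tau$. Then $Df(x)$ is invertible and*

$$\|Df(x)^{-1}\|\le\frac1{|h'(t)|}=\frac{(1-t)^2}{\psi(t)}. \tag{3}$$

*If moreover $\|v\|=s\le\tau-t$, then*

$$\|f(x+v)-f(x)-Df(x)v\|\le h(t+s)-h(t)-h'(t)s=\frac{s^2}{(1-t)^2(1-t-s)}. \tag{4}$$

**Proof.** By (2), $\|Df(x)-I\|\le\sum_{k\ge2}kt^{k-1}=1-|h'(t)|<1$, and the Neumann series gives (3). By the binomial formula,

$$f(x+v)-f(x)-Df(x)v=\sum_{k\ge2}\sum_{j=2}^k\binom kjA_kx^{k-j}v^j .$$

The norm of this sum is at most $\sum_{k\ge2}\sum_{j=2}^k\binom kjt^{k-j}s^j$, which equals

$$h(t+s)-h(t)-h'(t)s=\frac1{1-t-s}-\frac1{1-t}-\frac s{(1-t)^2}=\frac{s^2}{(1-t)^2(1-t-s)}. \qquad\square$$

## 3. Q-Quadratic Convergence

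Since $\alpha_0<3-2\sqrt2$, the following theorem contains [1, Theorem 3], with the constant $M$ obtained there.

**Theorem 1.** *Let $f$ be analytic on $D_r(x_0)$, with $Df(x_0)$ invertible, $\alpha<3-2\sqrt2$ and $r\ge\tau/\gamma$. Then the Newton iterates are well defined, remain in $D_{\tau/\gamma}(x_0)$, and converge to a zero $\zeta$ of $f$ in that ball. For every $n\ge0$,*

$$\|x_{n+1}-\zeta\|\le M\|x_n-\zeta\|^2,\qquad M=\frac{\gamma}{\psi(\tau)(1-\tau)}. \tag{5}$$

**Proof.** Normalize $f$ as in (2). Let $\ell_n=\sum_{j<n}\|x_{j+1}-x_j\|$ be the length of the path up to $x_n$, so that $\|x_n\|\le\ell_n$. We show by induction that $x_n$ exists and

$$\ell_n\le\tau,\qquad\|f(x_n)\|\le h(\ell_n). \tag{6}$$

For $n=0$ this holds because $\ell_0=0$ and $\|f(0)\|=\alpha=h(0)$. Assume (6) and write $t=\ell_n$. By Lemma 1, $Df(x_n)$ is invertible, so $x_{n+1}$ exists. Put $s=\|x_{n+1}-x_n\|$. Using (3), then (6), then the convexity of $h$ with $h(\tau)=0$, we get

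$$|h'(t)|\,s\le\|f(x_n)\|\le h(t)\le|h'(t)|\,(\tau-t). \tag{7}$$

Hence $\ell_{n+1}=t+s\le\tau$. As $f(x_n)+Df(x_n)(x_{n+1}-x_n)=0$, inequalities (4) and (7) give

$$\|f(x_{n+1})\|\le h(t+s)-h(t)+|h'(t)|\,s\le h(t+s)=h(\ell_{n+1}).$$

This completes the induction.

The whole path thus has length at most $\tau$. So $x_n$ converges to a point $\zeta\in D_\tau(0)$, and the error $e_n=\|\zeta-x_n\|$ satisfies

$$e_n\le\tau-\ell_n. \tag{8}$$

Letting $n\to\infty$ in $f(x_n)=Df(x_n)(x_n-x_{n+1})$ gives $f(\zeta)=0$. Therefore, by (1),

$$x_{n+1}-\zeta=Df(x_n)^{-1}\big[f(\zeta)-f(x_n)-Df(x_n)(\zeta-x_n)\big].$$

By (8), Lemma 1 applies with $t=\ell_n$ and $s=e_n$. Multiplying (3) and (4), we obtain

$$e_{n+1}\le\frac{e_n^2}{\psi(\ell_n)(1-\ell_n-e_n)}\le\frac{e_n^2}{\psi(\ell_n)(1-\tau)}\le\frac{e_n^2}{\psi(\tau)(1-\tau)}. \tag{9}$$

Undoing the normalization gives (5). $\square$

Under the hypothesis of [1], the computable step length is a close estimate of the error from the second iterate on.

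**Theorem 2.** *In the setting of Theorem 1, suppose that $\alpha\le\alpha_0$. Then for every $n\ge2$,*

$$\frac{40}{43}\,\|x_{n+1}-x_n\|\le\|\zeta-x_n\|\le\frac{40}{37}\,\|x_{n+1}-x_n\|. \tag{10}$$

**Proof.** Normalize $f$ as before; this does not affect (10). Since $\alpha\le\alpha_0<0.1577$, we have $h(0.22)<0$, and so $\tau<0.22$. Consequently

$$M\le\frac1{0.78\,\psi(0.22)}<6,\qquad \psi(\alpha)(1-\tau)\ge0.78\,\psi(0.16)>0.32 .$$

As $\ell_1=\alpha$, inequalities (8) and (9) give

$$e_1\le\tau-\alpha=\frac{\tau^2}{1-\tau}<\frac1{16},\qquad e_2\le\frac{e_1^2}{\psi(\alpha)(1-\tau)}<\frac1{80}.$$

Thus $Me_2\le3/40$. Since $Me_{n+1}\le(Me_n)^2$, we have $Me_n\le3/40$ for all $n\ge2$. For these $n$, the triangle inequality yields

$$\big|\,\|x_{n+1}-x_n\|-e_n\big|\le e_{n+1}\le\tfrac3{40}\,e_n,$$

which is (10). $\square$

**Remark.** The display in [1, Theorem 5] is corrupted in the copy available to us. We read it as the Ostrowski-type estimate

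$$\frac{2\,\|x_{n+1}-x_n\|}{1+\sqrt{1+4\mu}}\le\|\zeta-x_n\|\le\frac{2\,\|x_{n+1}-x_n\|}{1+\sqrt{1-4\mu}}\qquad(n\ge2)$$

for some $\mu\le0.115146$. Inequality (10) implies it with $\mu=0.081$.

## References

[1] J.X. da Cruz Neto, O.P. Ferreira, Q-quadratic convergence on Newton's method from data at one point, *Int. J. Appl. Math.* (2000).

[2] O.P. Ferreira, B.F. Svaiter, Kantorovich's majorants principle for Newton's method, *Comput. Optim. Appl.* **42** (2009), 213–229.

[3] O.P. Ferreira, B.F. Svaiter, Kantorovich's theorem on Newton's method, arXiv:1209.5704.

[4] O.P. Ferreira, G.N. Silva, Kantorovich's theorem on Newton's method for solving strongly regular generalized equation, arXiv:1604.04569.

[5] G. Lecerf, J. Saadé, A short survey on Kantorovich-like theorems for Newton's method, *ACM Commun. Comput. Algebra* **50** (2016), 1–11.

[6] M. Shub, S. Smale, Complexity of Bézout's theorem I: Geometric aspects, *J. Amer. Math. Soc.* **6** (1993), 459–501.

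[7] S. Smale, Newton's method estimates from data at one point, in: *The Merging of Disciplines: New Directions in Pure, Applied, and Computational Mathematics*, Springer, New York (1986), 185–196.

[8] X. Wang, D. Han, On dominating sequence method in the point estimate and Smale theorem, *Sci. China Ser. A* **33** (1990), 135–144.
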